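# PAC-Bayesian Limits of Learned Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian learning-to-optimize certifies the risk of a learned algorithm, but leaves open how small this risk can be. We answer this question for least-squares problems that share a Gaussian $(n-r)\times n$ matrix. Consider all algorithms with $T$ iterations, of any architecture, whose posterior has Kullback–Leibler divergence at most $K$ from the prior. Up to constant factors, their optimal risk is $T^{-1}\exp(-\Theta(T(r+\sqrt K)/n))$. We also determine the optimal trade-off between convergence speed and convergence probability. The lower bounds allow unlimited training data and computation. The matching algorithm applies to general quadratics. Under a growth condition on the spectrum, it removes the $k$ slowest eigenvalues with $O(k^2)$ learned bits, independently of the dimension.

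## 1 Introduction

Fix a matrix $A\in\mathbb R^{m\times n}$ with $m=n-r\le n$, and suppose that
$$
\min_{x\in\mathbb R^n}\ \ell(x,\theta):=\tfrac12\|Ax-b\|^2,\qquad \theta=(A,b),\tag{1}
$$
has to be solved for many right-hand sides $b$. Sucker and Ochs (2023) ask for an algorithm that is provably best on average over such a family. They learn a posterior $\mathbb Q$ over hyperparameters and bound its risk in terms of the empirical risk and the divergence of $\mathbb Q$ from a prior. Their first experiment has the form (1), with a fixed random square matrix. Two questions remain open, even for this family:

i) *How fast can a learned algorithm be?* A generalization bound does not say whether another architecture would do much better. Classical lower bounds do not apply either, because learned hyperparameters depend on $A$ and could even contain its pseudo-inverse. An answer must account for the amount of learned information.

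ii) *What is a lower convergence probability worth?* Sucker and Ochs accept occasional failure in exchange for speed, and list the conservativeness of their trade-off as a limitation. The best possible trade-off is not known.

We settle both questions for Gaussian $A$ and $b$, up to absolute constants. The amount of learned information is measured by the divergence from the PAC-Bayes bound. If this divergence is at most $K$, the optimal risk $\mathcal R^*$ after $T$ iterations satisfies
$$
\frac cT\exp\Bigl(-CT\,\frac{r+\sqrt K}{n}\Bigr)\ \le\ \mathcal R^*\ \le\ \frac CT\exp\Bigl(-cT\,\frac{r+\sqrt K}{n}\Bigr)\tag{2}
$$
for all $T\le cn$ and $K\le cn^2$. The condition number $\kappa$ of $AA^\top$ is typically of order $n^2/(r+1)^2$. Hence learning changes the accelerated rate $1/\sqrt\kappa$ into $1/\sqrt\kappa+\sqrt K/n$.

### 1.1 Our Contributions

- We prove a PAC-Bayesian *lower* bound on the risk, uniformly over all posteriors (Theorem 5.2). It covers every algorithm that accesses $A$ through matrix–vector products. For $K=o(r^2)$, it shows that even the leading constant in the exponent of the Heavy-ball method cannot be improved.
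- We construct a learned algorithm that converges linearly for every right-hand side (Theorem 6.1), and use it to attain the lower bound (Theorem 6.3).
- We determine the number of iterations needed to reach a high accuracy with a prescribed probability (Theorem 6.4). For square matrices, a divergence of $n$ reduces it from order $n$ to order $\sqrt n\log(1/\varepsilon)$.
- We obtain matching worst-case bounds for quadratics whose eigenvalues grow like those of a discretized Laplacian (Theorem 6.6).

## 2 Related Work

We concentrate on work that gives guarantees for learned methods or limits for large classes of algorithms.

**Learning-to-Optimize with Guarantees.** The PAC-Bayesian approach was extended by Sucker et al. (2024), and to the convergence of trajectories by Sucker and Ochs (2024). Fahy et al. (2024) learn convergent methods greedily, and Ranjan et al. (2026) interpolate between empirical and worst-case design. Häusner et al. (2026) report a PAC-Bayes bound dominated by its complexity term. Pedregosa and Scieur (2020) find the best polynomial method for a given expected spectrum. Karan et al. (2024) show that unrolled networks learn Bayes-optimal message passing. *We compare against all architectures, and show that a large complexity term is necessary for a large speed-up.*

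**Lower Bounds.** The bounds of Nemirovsky and Yudin (1983) for quadratics have been extended to randomized algorithms by Simchowitz (2018), Braverman et al. (2020) and Dereziński et al. (2026). Celentano et al. (2020) and Montanari and Wu (2022) give sharp average-case estimation bounds for a fixed number of iterations. In these results, the algorithm has no prior information about the realized matrix.

We borrow two ideas. First, the unexplored part of a Gaussian matrix remains Gaussian, as used by Silverstein (1985) and Braverman et al. (2020). Second, an algorithm with advice can be analyzed by running it on many instances, as in Aaronson (2005) and Chung et al. (2020). *Our new ingredient is a moment bound for the volume spanned by the residuals of these instances.*

**Deflation and Preconditioning.** Deflation (Nicolaides, 1987) and Nyström preconditioning (Frangella et al., 2023) remove $k$ eigenvalues by storing order $kn$ numbers. Several ingredients of our algorithm are known: polynomially smoothed coarse spaces (Vaněk et al., 1996), random low-rank modifications (Pan and Qian, 2010), and implicit inverses built from matrix–vector products (Eberly et al., 2007). *We add a memory term that avoids logarithmic losses in both rate and description length, and prove that the resulting trade-off is optimal.*

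## 3 Preliminaries and Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Dependence on $\eta$ or $\nu$ is shown by a subscript, and $\asymp$ means equality up to constant factors. We assume throughout that $n$ exceeds a suitable absolute constant.

Norms are Euclidean or operator norms, $A^+$ is the pseudo-inverse, and $\log^+:=\max\{0,\log\}$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in increasing order. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Lemma 3.1** (Donsker and Varadhan, 1975). *If $D_{KL}(\mathbb Q\,\|\,\mathbb P)$ and $\mathbb E_{\mathbb P}[e^g]$ are finite, then $\mathbb E_{\mathbb Q}[g]\le D_{KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathbb E_{\mathbb P}[e^g]$.*

We also need the following facts. The first follows from the standard moment formulas. For the others, see Muirhead (1982, Section 3.2), Halko et al. (2011, Proposition A.3) and Koltchinskii and Lounici (2017), respectively.

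**Lemma 3.2.** *Let $G\in\mathbb R^{m\times(m+r)}$ be standard Gaussian, with $m\ge2$ and $r\ge0$.*

i) *For integers $j\ge1$, we have $\mathbb E[(\chi^2_d)^j]\le(d+2j)^j$. If $2j<d$, then*
$$
\mathbb E[(\chi^2_d)^{-j}]\le(d-2j)^{-j},\qquad \mathbb E\bigl[\mathrm{Beta}(\tfrac d2,\tfrac{d'}2)^{-j}\bigr]\le\Bigl(1+\frac{d'}{d-2j}\Bigr)^j.
$$

ii) *If $R\in\mathbb R^{m\times M}$ is fixed and has rank $M$, then $\det(R^\top R)/\det(R^\top(GG^\top)^{-1}R)$ is distributed as a product of independent variables $\chi^2_{r+1},\dots,\chi^2_{r+M}$.*

iii) *For $u>0$, we have $\mathbb P\{\|G^+\|\ge ue\sqrt{m+r}/(r+1)\}\le u^{-(r+1)}$.*

iv) *For independent $z_1,\dots,z_k\sim\mathcal N(0,\Sigma)$,*
$$
\mathbb E\Bigl\|\frac1k\sum_i z_iz_i^\top-\Sigma\Bigr\|\le C\Bigl(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/k}+\operatorname{tr}\Sigma/k\Bigr).
$$

## 4 Problem Setup

**Assumption 1.** The matrix $A\in\mathbb R^{m\times n}$ is standard Gaussian, with $m=n-r$ and $0\le r\le n/2$. It is drawn once and shared by all instances. Each instance has an independent right-hand side $b\sim\mathcal N(0,I_m)$.

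**Definition 4.1.** A *$T$-step algorithm* $\mathcal A$ receives $b$ and a hyperparameter $\alpha$ from a Polish space $\mathcal H$. It computes at most $T\ge1$ products $Av$ and at most $T$ products $A^\top u$, in any order, and returns $\mathcal A(\alpha,\theta)\in\mathbb R^n$. Each query and the output are measurable functions of $\alpha$, $b$ and the earlier products.

A gradient of (1) costs one product of each kind. Thus the definition includes momentum methods, conjugate gradients, quasi-Newton methods, learned preconditioners and neural optimizers.

**Assumption 2.** The algorithm $\mathcal A$ and the prior $\mathbb P_0$ on $\mathcal H$ are chosen before $A$ is drawn. The posterior $\mathbb Q$ may depend arbitrarily on $A$ and on training data. We abbreviate $\mathrm{KL}(\mathbb Q):=D_{KL}(\mathbb Q\,\|\,\mathbb P_0)$.

**Remark 4.2.** A model with $B$ trainable bits corresponds to a uniform prior on $\{0,1\}^B$, so that $\mathrm{KL}(\mathbb Q)\le B\log2$. Randomness that is not trained can be included in $\alpha$ at no cost.

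**Definition 4.3.** The *relative loss*, the *risk* and the *convergence probability* at accuracy $\varepsilon$ are
$$
\rho(\alpha,\theta):=\frac{\ell(\mathcal A(\alpha,\theta),\theta)}{\ell(0,\theta)},\qquad \mathcal R(\alpha):=\mathbb E_b[\rho],\qquad p_\varepsilon(\alpha):=\mathbb P_b\{\rho\le\varepsilon\}.
$$
For integers $s\ge1$, we also set $\mathcal Z_s(\alpha):=\mathbb E_b[\rho^{-s}]$. All these quantities depend on $A$.

The inequalities of Jensen and Markov give
$$
\mathcal Z_s\ge\mathcal R^{-s},\qquad \mathcal Z_s\ge p_\varepsilon\,\varepsilon^{-s}.\tag{3}
$$
An upper bound on $\mathcal Z_s$ therefore limits both measures of performance.

## 5 General PAC-Bayesian Lower Bound

We first fix the hyperparameter. The $M$-th power of $\mathcal Z_s$ describes a run on $M$ independent right-hand sides. Gaussian elimination along the queries assigns a residual to each of them, and one query can hardly shrink the volume spanned by these residuals. This leads to the following lemma, proved in Appendix A.1.

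**Lemma 5.1.** *Let $A\in\mathbb R^{m\times(m+r)}$ be standard Gaussian, with any $r\ge0$. Let $M,s\ge1$ be integers such that $m_0:=m-4MT-4s\ge m/2$. Then, for every $T$-step algorithm and every fixed $\alpha$,*
$$
\mathbb E_A\bigl[\|A^+\|^{-2Ms}\mathcal Z_s(\alpha)^M\bigr]\le\Bigl[e\,(r+M+2s)\Bigl(1+\frac{r+M+8s}{m_0}\Bigr)^{T}\Bigr]^{Ms}.
$$

A change of measure makes this bound uniform over all posteriors. The divergence is paid only once for all $M$ instances.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$ and an integer $M\ge1$. With probability at least $1-\delta$ over $A$, the following holds for all posteriors $\mathbb Q$ with finite divergence and all integers $s\ge\log(4/\delta)$ with $m_0:=m-4MT-4s\ge m/2$:*
$$
\frac1s\,\mathbb E_{\mathbb Q}[\log\mathcal Z_s]\le\log\frac{Cn}M+T\log\Bigl(1+\frac{r+2M+9s}{m_0}\Bigr)+\frac{\mathrm{KL}(\mathbb Q)}{Ms}.\tag{4}
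$$
*In particular, for $T\le n/32$, the choice $M=\lfloor n/(32T)\rfloor$ gives, for $\log(4/\delta)\le s\le n/32$,*
$$
\frac1s\,\mathbb E_{\mathbb Q}[\log\mathcal Z_s]\le\log(CT)+\frac{64T}{n}\Bigl(r+s+\frac{\mathrm{KL}(\mathbb Q)}s\Bigr).\tag{5}
$$

The proof is given in Appendix A.2.

### 5.1 Optimization of the Bound

The square root in (2) arises from optimizing (5) over $s$. The next corollary is proved in Appendix A.3.

**Corollary 5.3.** *Write $d(\mathbb Q):=\sqrt{\mathrm{KL}(\mathbb Q)}+\log(4/\delta)$. Under Assumptions 1 and 2, each of the following statements holds with probability at least $1-\delta$ over $A$.*

i) *If $T\le n/32$, every $\mathbb Q$ with $d(\mathbb Q)\le n/64$ satisfies*
$$
\mathbb E_{\mathbb Q}[\mathcal R]\ge\frac cT\exp\Bigl(-CT\,\frac{r+d(\mathbb Q)}n\Bigr).
$$

ii) *Fix $\eta\in(0,1)$. If $T\le c_\eta n$, every $\mathbb Q$ with $d(\mathbb Q)\le c_\eta r$ satisfies*
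$$
\mathbb E_{\mathbb Q}[\mathcal R]\ge\frac{c_\eta}T\Bigl(\frac mn\Bigr)^{(1+\eta)T}.
$$

**Remark 5.4.** On the Marchenko–Pastur interval with endpoints $(\sqrt n\pm\sqrt m)^2$, the Heavy-ball method with Polyak's parameters reduces the loss by the asymptotic factor $m/n$ per iteration. By ii), an improvement of this exponent by any fixed percentage requires a divergence of order $r^2$.

## 6 Learning Optimization Algorithms with Optimal Convergence Rates

We now show that the lower bound is attained.

### 6.1 Guaranteed Convergence on General Quadratics

Let $f(x)=\frac12x^\top Wx-h^\top x$, where $W\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$, and let $x^*=W^{-1}h$. Fix integers $a\ge1$, $D\ge2$ and $1\le k\le n$. The Fejér polynomial $\varphi$ of degree $D-1$ is defined by
$$
\varphi(\sin^2\vartheta)=\frac{\sin^2(D\vartheta)}{D^2\sin^2\vartheta}.
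$$
The hyperparameter consists of a matrix $\Omega\in\mathbb R^{n\times k}$ and a code word for matrices $P_0,P_1,\ldots\in\mathbb R^{k\times k}$, finitely many of which are non-zero. Set $G:=\varphi(W)^a$ and $Z:=G\Omega$. Starting from $x^{(0)}=0$ and $y^{(0)}=0\in\mathbb R^k$, one cycle of the algorithm is
$$
\begin{aligned}
x^{(t+1)}&=x^{(t)}-(I-G^2)W^{-1}\nabla f(x^{(t)})+Z\bigl(y^{(t)}-Z^\top x^{(t)}\bigr),\\
y^{(t+1)}&=y^{(t)}-P_0\bigl(y^{(t)}-Z^\top x^{(t+1)}\bigr)+\sum_{j=1}^tP_j\bigl(y^{(t+1-j)}-y^{(t-j)}\bigr).
\end{aligned}\tag{6}
$$
Since $\varphi(0)=1$, the matrix $(I-G^2)W^{-1}$ is a polynomial in $W$. A cycle costs at most $4aD$ products with $W$.

The filter $G$ retains the slow eigenvectors, so the columns of $Z$ approximately span them when $\Omega$ is random. These vectors therefore need not be learned. Essentially all learned information sits in the second line of (6), which is a $k$-dimensional momentum method with matrix coefficients.

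**Theorem 6.1.** *There are an absolute constant $c_0\in(0,1]$ and a prior, depending only on $n$ and $k$, with the following property. Suppose that*
$$
\sum_{i=1}^n\min\{1,(D^2\lambda_i)^{-2a}\}\le c_0k,\tag{7}
$$
*and put $w_i:=\max\{1,(D^2\lambda_i)^{-1}\}$. Then there is a posterior with*
$$
\mathrm{KL}(\mathbb Q)\le Ck\sum_{i=1}^k(1+\log w_i)^2
$$
*such that $\mathbb Q$-a.s., for all $h\in\mathbb R^n$ and $t\ge0$,*
$$
\|x^{(t)}-x^*\|\le Cw_12^{-t}\|x^*\|.
$$

The proof is given in Appendix A.4.

**Corollary 6.2.** *Suppose that $\lambda_i\ge\gamma^2(i/n)^{2/\nu}$ for all $i$, where $\nu\ge1$ and $\gamma\in(0,1]$. Choose $a=\lceil\nu\rceil$ and $D=\lceil\gamma^{-1}(2n/(c_0k))^{1/\nu}\rceil$. Then Theorem 6.1 applies and gives $\mathrm{KL}(\mathbb Q)\le C_1k^2$, where $C_1\ge1$ is absolute.*

*Proof.* We have $D^2\lambda_i\ge(2i/(c_0k))^{2/\nu}$. Hence the sum in (7) is at most $\int_0^\infty\min\{1,(2x/(c_0k))^{-4}\}\,dx\le c_0k$. For $i\le k$ we have $w_i\le(k/i)^2$, and so
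$$
\sum_{i\le k}(1+\log w_i)^2\le k\int_0^1(1-2\log x)^2\,dx=13k.\qquad\square
$$

### 6.2 The Optimal Risk

Combining both directions gives our main result. Its proof is in Appendix A.5.

**Theorem 6.3.** *Let Assumptions 1 and 2 hold, with $1\le T\le n/32$ and $0\le K\le(n/100)^2$. Put $\omega:=(r+\sqrt K)/n$.*

i) *For every $T$-step algorithm and every prior, with probability at least $0.99$ over $A$, all posteriors with $\mathrm{KL}(\mathbb Q)\le K$ satisfy*
$$\mathbb E_{\mathbb Q}[\mathcal R]\ge cT^{-1}e^{-C\omega T}.$$

ii) *There are a $T$-step algorithm and a prior such that, with probability at least $0.99$ over $A$, some posterior with $\mathrm{KL}(\mathbb Q)\le K$ satisfies*
$$\mathbb E_{\mathbb Q}[\mathcal R]\le CT^{-1}e^{-c\omega T}.$$

### 6.3 Convergence with a Prescribed Probability

Following Sucker and Ochs (2023), we require a given convergence probability for almost every hyperparameter drawn from the posterior. Let $T^*(\varepsilon,p,K)$ be the least $T$ for which some $T$-step algorithm and some prior have the following property: with probability at least $0.99$ over $A$, there is a posterior with
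$$
\mathrm{KL}(\mathbb Q)\le K,\qquad \mathbb Q\{p_\varepsilon\ge p\}=1.
$$

**Theorem 6.4.** *Let $p\in(0,1]$ and $L:=\log(1/\varepsilon)\ge8\log n$. Whenever the denominator below is at most $n/160$,*
$$
T^*(\varepsilon,p,K)\asymp\frac{nL}{r+L+\sqrt K+\log(1/p)/L}.
$$

The proof is given in Appendix A.6.

**Remark 6.5.** The four terms correspond to conditioning, finite termination, learning, and giving up on hard instances. On this family the last option is very expensive. For $r=K=0$, reaching the rate $k/n$ with $k\gg L$ forces $p\le\varepsilon^{ck}$. A divergence of order $k^2$ gives the same rate with $p=1$.

### 6.4 Worst-Case Classes

Let $\mathcal W_\nu$ be the set of symmetric $n\times n$ matrices with $(i/n)^{2/\nu}\le\lambda_i\le1$ for all $i$. Up to constants, this is the eigenvalue growth of a normalized discrete Laplacian in $\nu$ dimensions.

Let $T_\nu(\varepsilon,K)$ be the least number of products with $W$ for which some algorithm and some prior achieve the following. For every $W\in\mathcal W_\nu$, there is a posterior with $\mathrm{KL}(\mathbb Q)\le K$ under which, almost surely, the output satisfies $\|\nabla f(x)\|^2\le\varepsilon\|\nabla f(0)\|^2$ for all $h$.

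**Theorem 6.6.** *Let $\nu\ge1$ and $8\log n\le\log(1/\varepsilon)\le\sqrt K\le c_\nu n$. Then*
$$
T_\nu(\varepsilon,K)\asymp_\nu\bigl(n/\sqrt K\bigr)^{1/\nu}\log(1/\varepsilon).
$$

The proof is given in Appendix A.7. On these classes, a divergence of $K$ is worth as much as removing the $\sqrt K$ smallest eigenvalues. For $K=n$ and the condition number $\kappa=n^{2/\nu}$ of the class, the optimal complexity is of order $\kappa^{1/4}\log(1/\varepsilon)$.

## 7 Conclusion

The divergence that controls generalization in PAC-Bayesian learning also determines how much acceleration is possible. For Gaussian least squares, we identified the optimal risk and the optimal trade-off with the convergence probability among all matrix–vector algorithms. A low-dimensional learned momentum method attains the learning term in both bounds.

**Limitations.** First, our algorithm is restricted to quadratics, and its analysis assumes exact arithmetic. Second, the constants in the two exponents of (2) do not match. Third, the divergence measures information about the matrix, not memory or training time. Fourth, we do not determine the optimal trade-off over all quadratics with a given condition number, whose small eigenvalues can be much more crowded than those considered here.

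## A Missing Proofs

### A.1 Proof of Lemma 5.1

Run the algorithm successively on independent right-hand sides $b_1,\dots,b_M$. Let $x_i$ be the outputs and $\rho_i$ their relative losses, and write $B=(b_1,\dots,b_M)$ and $X=(x_1,\dots,x_M)$. By conditional independence given $A$, the expectation in the lemma equals
$$
\mathbb E\prod_{i=1}^M\bigl(\|A^+\|^2\rho_i\bigr)^{-s}.
$$
We may assume that each run makes exactly $T$ queries of each kind, and we append the query $Ax_i$ to run $i$. In total there are $N=M(2T+1)$ queries, of which $MT$ involve $A^\top$.

**Step 1: Elimination.** We construct a filtration $(\mathcal F_t)$ and adapted subspaces $\mathcal U_t\subset\mathbb R^m$ and $\mathcal V_t\subset\mathbb R^{m+r}$ of codimension $t$. We also construct adapted matrices $R_t$ with $M$ columns in $\mathcal U_t$. Writing $\Pi$ for orthogonal projections and $A_t:=\Pi_{\mathcal U_t}A\Pi_{\mathcal V_t}$, we maintain three properties:

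- $A-A_t$ and the first $t$ answers are $\mathcal F_t$-measurable.
- Given $\mathcal F_t$, the map $A_t:\mathcal V_t\to\mathcal U_t$ is standard Gaussian.
- Every solution of $A\tilde X=B$ satisfies $A_t\tilde X=R_t$.

Start with the full spaces, $\mathcal F_0=\sigma(B)$ and $R_0=B$. For the next query, define unit vectors $u\in\mathcal U_t$ and $v\in\mathcal V_t$ as follows.

*Query to $A$.* Let $v$ be the normalized projection of the query onto $\mathcal V_t$, and set
$$
u:=\frac{A_tv}{\|A_tv\|},\qquad R_{t+1}:=(I-uu^\top)R_t.
$$

*Query to $A^\top$.* Let $u$ be the normalized projection of the query onto $\mathcal U_t$. Put $\chi:=\|A_t^\top u\|$, $v:=A_t^\top u/\chi$ and $g:=(I-uu^\top)A_tv$, and set
$$
R_{t+1}:=(I-uu^\top)R_t-\chi^{-1}g\,u^\top R_t.
$$

If the projection of the query vanishes, use any measurably chosen unit vector of the subspace instead. In both cases, add $A_tv$ and $A_t^\top u$ to the filtration, and put $\mathcal U_{t+1}:=\mathcal U_t\cap u^\perp$ and $\mathcal V_{t+1}:=\mathcal V_t\cap v^\perp$.

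The revealed vectors determine the answer and $A_t-A_{t+1}$, which gives the first property. Each step reveals one column and then one row of a Gaussian matrix, or conversely, in directions determined by what is already known. The remaining block is independent of them, which gives the second property.

For the third property, multiply $A_t\tilde X=R_t$ by $I-uu^\top$. In the first case, $(I-uu^\top)A_t=A_{t+1}$. In the second case, $(I-uu^\top)A_t=A_{t+1}+gv^\top$ and $v^\top\tilde X=u^\top R_t/\chi$. Either way, $A_{t+1}\tilde X=R_{t+1}$.

**Step 2: Change of volume.** Let
$$
\Delta_t:=\frac{\det(R_{t+1}^\top R_{t+1})}{\det(R_t^\top R_t)},\qquad q:=m-t-M.
$$
For $t<N$ we have $q-4s\ge m_0$. The ratio $\Delta_t$ is unchanged if $R_t$ is multiplied on the right by an invertible matrix, so we may take its columns to be orthonormal. The computations below also show inductively that $R_t$ has rank $M$ almost surely.

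For a query to $A$, the vector $u$ is conditionally uniform on the unit sphere of $\mathcal U_t$. Hence $\Delta_t=1-\|R_t^\top u\|^2$ has law $\mathrm{Beta}(q/2,M/2)$, and Lemma 3.2 i) gives
$$
\mathbb E[\Delta_t^{-s}\mid\mathcal F_t]\le e^{sM/m_0}.\tag{8}
$$

For a query to $A^\top$, rotate the columns of $R_t$ so that the last $M-1$ are orthogonal to $u$. These columns do not change in the update. Write the first column as $\beta u+z$, where $z\perp u$ and $\|z\|^2=1-\beta^2$.

The orthogonal complement of the last $M-1$ columns in $\mathcal U_{t+1}$ has dimension $q$ and contains $z$. If $g'$ is the projection of $g$ onto it, then
$$
\Delta_t=\chi^{-2}\|\chi z-\beta g'\|^2.
$$
Given $\mathcal F_t$, the vector $g'$ is standard Gaussian in this space and independent of $\chi^2\sim\chi^2_{q+r+M}$.

Represent $\chi^2$ as $\zeta^2+\zeta'^2$, with independent $\zeta^2\sim\chi^2_q$ and $\zeta'^2\sim\chi^2_{r+M}$. A non-central chi-square variable is stochastically increasing in its non-centrality. Replacing $\chi z$ by $\zeta z$ therefore increases the negative moments of the norm, conditionally on $(\zeta,\zeta')$.

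By rotation invariance, $\|\zeta z-\beta g'\|^2$ has the law of $\|\sqrt{1-\beta^2}\,g''-\beta g'\|^2$, where $g''$ is an independent copy of $g'$. This law is $\chi^2_q$. The Cauchy–Schwarz inequality and Lemma 3.2 i) now yield
$$
\mathbb E[\Delta_t^{-s}\mid\mathcal F_t]\le\Bigl(\mathbb E[(\chi^2_{q+r+M})^{2s}]\,\mathbb E[(\chi^2_q)^{-2s}]\Bigr)^{1/2}\le\Bigl(1+\frac{r+M+8s}{m_0}\Bigr)^s.\tag{9}
$$

**Step 3: From volume to loss.** Every $x_i$ has been queried, so $A_NX=0$. The matrix $\tilde X:=X+A^+(B-AX)$ solves $A\tilde X=B$. Consequently,
$$
Y:=A_N^+R_N=A_N^+A_N\,A^+(B-AX).
$$
Since $A_N^+A_N$ is an orthogonal projection, column $i$ of $Y$ has squared norm at most $\|A^+\|^2\rho_i\|b_i\|^2$. Hadamard's inequality gives
$$
\prod_{i=1}^M\|A^+\|^2\rho_i\ \ge\ \frac{\det(B^\top B)}{\prod_i\|b_i\|^2}\cdot\prod_{t<N}\Delta_t\cdot\frac{\det(Y^\top Y)}{\det(R_N^\top R_N)}.
$$
We raise this inequality to the power $-s$ and take conditional expectations from right to left.

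By Lemma 3.2 i) and ii), applied to $A_N$ given $\mathcal F_N$, the last factor contributes at most $(r+M+2s)^{Ms}$. The type of each query is predictable and the number of each type is fixed, so the bounds (8) and (9) multiply. By Gram–Schmidt, the first factor is a product of independent variables $\mathrm{Beta}((m-j)/2,j/2)$ for $1\le j<M$, each of which obeys the bound in (8).

Thus (9) is used $MT$ times, and (8) is used at most $M(T+2)\le m_0$ times. The latter factors contribute at most $e^{Ms}$, which proves the lemma. $\square$

### A.2 Proof of Theorem 5.2

Fix $s$, and append $M+s$ independent Gaussian columns to $A$. The resulting matrix $A'$ has $r':=r+M+s$ more columns than rows, and at most $2n$ columns. An algorithm for $A$ is an algorithm for $A'$ that sets the new coordinates to zero. Its loss is unchanged.

By Lemma 3.2 iii), the event $\mathcal E_s:=\{\|A'^+\|^2\le2e^4n/r'^2\}$ has probability at least $1-e^{-s}$. Apply Lemma 5.1 to $A'$, use $r'+M+2s\le3r'$ and $r'\ge M$, and integrate over the prior. This gives
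$$
\mathbb E\bigl[\mathbf 1_{\mathcal E_s}\,\mathbb E_{\mathbb P_0}[\mathcal Z_s^M]\bigr]\le\Gamma_s^{Ms},\qquad \Gamma_s:=\frac{6e^5n}M\Bigl(1+\frac{r+2M+9s}{m_0}\Bigr)^T.
$$
By Markov's inequality, $\mathbb E_{\mathbb P_0}[\mathcal Z_s^M]\le e^s\Gamma_s^{Ms}$ holds with probability at least $1-2e^{-s}$. This event depends only on $A$. The failure probabilities sum to at most $\delta$ over $s\ge\log(4/\delta)$.

On the intersection of these events, Lemma 3.1 gives, for all $\mathbb Q$,
$$
M\,\mathbb E_{\mathbb Q}[\log\mathcal Z_s]\le\mathrm{KL}(\mathbb Q)+s+Ms\log\Gamma_s.
$$
Division by $Ms$ proves (4).

For (5), note that $n/(64T)\le M\le n/(32T)$ and $4MT+4s\le n/4\le m/2$. Hence $m_0\ge m/2\ge n/4$, and the middle term in (4) is at most $1/4+4T(r+9s)/n$. $\square$

### A.3 Proof of Corollary 5.3

By (3) and Jensen's inequality, $-\log\mathbb E_{\mathbb Q}[\mathcal R]\le s^{-1}\mathbb E_{\mathbb Q}[\log\mathcal Z_s]$. Part i) follows from (5) with $s=\lceil d(\mathbb Q)\rceil\le2d(\mathbb Q)$.

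For ii), put $\eta':=\eta/100$, and use (4) with $M=\lfloor\eta'm/T\rfloor$ and $s=\lfloor\eta'r\rfloor$. If $c_\eta$ is small enough, then
$$
M\ge\frac{\eta'm}{2T},\qquad s\ge\frac{\eta'r}2\ge\log\frac4\delta,\qquad m_0\ge(1-8\eta')m.
$$
The first term in (4) is at most $\log(C_\eta T)$. Since $\log(1+\beta x)\le\beta\log(1+x)$ for $\beta\ge1$ and $x\ge0$, the second is at most
$$
\frac{2MT}{m_0}+\frac{1+9\eta'}{1-8\eta'}\,T\log\Bigl(1+\frac rm\Bigr)\le1+\Bigl(1+\frac\eta2\Bigr)T\log\frac nm.
$$
The third is at most $4c_\eta^2Tr/(\eta'^2m)$. As $r/m\le2\log(n/m)$, this is at most $\frac\eta2T\log(n/m)$ for small $c_\eta$. $\square$

### A.4 Proof of Theorem 6.1

We first bound the description length of a matrix in terms of its singular values.

**Lemma A.1.** *For each $k$ and $\tau>0$, there is a prefix-free binary code for a countable set of $k\times k$ matrices with the following property. Every $F\in\mathbb R^{k\times k}$ is within distance $\tau$ of a matrix whose code word has length at most*
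$$
1+Ck\sum_i\log^+\bigl(4\sigma_i(F)/\tau\bigr).
$$

*Proof.* Discard the singular values that are at most $\tau/2$. For $l\ge0$, let $k_l$ count the singular values in $(2^{l-1}\tau,2^l\tau]$. The corresponding part of $F$ equals $2^l\tau UV^\top$, where $U,V\in\mathbb R^{k\times k_l}$ have norm at most one.

Replace $U$ and $V$ by points of a fixed $4^{-l}/8$-net of the unit ball. By the volume bound, such a net needs at most $(24\cdot4^l)^{kk_l}$ points. The error at level $l$ is at most $2^{-l}\tau/4$, so the total error is at most $\tau$.

For each non-empty level, write a flag bit, the numbers $l$ and $k_l$ in unary, and the two net indices. This takes at most $Ckk_l(l+1)$ bits. End with a stop bit. The claim follows because $l+1\le\log_2(4\sigma_i/\tau)$ at level $l$. $\square$

**Step 1: The filter.** For $\lambda\in(0,1]$,
$$
0\le\varphi(\lambda)\le\min\{1,(D^2\lambda)^{-1}\},\qquad 1-\varphi(\lambda)\ge c\min\{1,D^2\lambda\}.\tag{10}
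$$
The first bound is immediate, and it implies the second if $D^2\lambda\ge2$. Otherwise, write $\lambda=\sin^2\vartheta$ with $0<\vartheta\le\pi/(\sqrt2D)$. Then
$$
1-\varphi(\lambda)=\frac2{D^2}\sum_{i,j=1}^D\sin^2((i-j)\vartheta)\ge\frac{c\,\vartheta^2}{D^2}\sum_{i,j=1}^D(i-j)^2\ge cD^2\lambda.
$$

**Step 2: The reduced matrices.** Let $\Omega$ have independent $\mathcal N(0,1/k)$ entries, and put $H:=G^2-ZZ^\top$. By (7) and (10), $\|G\|\le1$ and $\operatorname{tr}G^2\le c_0k$. For small $c_0$, Lemma 3.2 iv) and Markov's inequality show that
$$
\|H\|\le1/16\tag{11}
$$
with probability at least $1/2$. Assume (11) from now on, so that $\|Z\|^2\le17/16$. Define
$$
Y:=(I-H)^{-1}Z,\qquad S:=I-Z^\top Y,\qquad E_j:=Z^\top H^jY.
$$
Then $\|E_j\|\le2\cdot16^{-j}$. Since $I-H=(I-G^2)+ZZ^\top$, the Woodbury identity gives
$$
S^{-1}=I+Z^\top(I-G^2)^{-1}Z.
$$
Thus $0\prec S\preceq I$. By (10) and $G^2\preceq\varphi(W)$, the $i$-th largest eigenvalue of $S^{-1}$ is at most $Cw_i$.

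**Step 3: Prior and posterior.** Use Lemma A.1 to choose matrices with
$$
\|P_0-S^{-1}\|\le\frac1{16},\qquad \|P_j-P_0E_j\|\le\frac{4^{-j}}{16}\quad(j\ge1).\tag{12}
$$
The $i$-th largest singular value of $P_0E_j$ is at most $Cw_i16^{-j}$. We can therefore take $P_j=0$ for $j>J$, where $J\le C(1+\log w_1)$. Encode $J$ in unary, followed by $P_0,\dots,P_J$. The resulting word has length at most
$$
2J+2+Ck\sum_{i\le k}\sum_{j\ge0}\log^+(Cw_i4^{-j})\le Ck\sum_{i\le k}(1+\log w_i)^2=:\Lambda.
$$

By Kraft's inequality, there is a distribution on code words that gives each word $\mathsf w$ mass at least $2^{-|\mathsf w|}$. The prior is its product with the Gaussian law of $\Omega$. The posterior draws $\Omega$ conditionally on (11), and then takes the lexicographically first shortest word satisfying (12). Its density with respect to the prior is at most $2^{\Lambda+1}$, which proves the bound on $\mathrm{KL}(\mathbb Q)$.

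**Step 4: Convergence.** Put
$$
e_t:=x^{(t)}-x^*,\qquad \xi_t:=y^{(t)}-Z^\top x^*,\qquad d_t:=\xi_t-\xi_{t-1}.
$$
The first line of (6) reads $e_{t+1}=He_t+Z\xi_t$. Since $Z-Y=-HY$, the vectors $z_t:=e_{t+1}-Y\xi_t$ satisfy $z_t=H(e_t-Y\xi_t)$. It follows that $\|z_0\|\le\|x^*\|$ and $z_t=H(z_{t-1}-Yd_t)$ for $t\ge1$. Unrolling this recursion gives
$$
y^{(t)}-Z^\top x^{(t+1)}=S\xi_t-Z^\top z_t=S\xi_t-Z^\top H^tz_0+\sum_{j=1}^tE_jd_{t+1-j}.
$$
The second line of (6) therefore becomes
$$
\xi_{t+1}=(I-P_0S)\xi_t+P_0Z^\top H^tz_0+\sum_{j=1}^t(P_j-P_0E_j)d_{t+1-j}.
$$

We claim that $\|\xi_t\|\le\Gamma2^{-t}$, where $\Gamma:=8\|P_0\|\|x^*\|$. This holds for $t=0$, because $\|P_0\|\ge15/16$. If it holds up to $t$, then $\|d_i\|\le3\Gamma2^{-i}$ for $1\le i\le t$. By (11) and (12), the three terms above are at most $\frac18$, $\frac12$ and $\frac3{16}$ times $\Gamma2^{-(t+1)}$. This proves the claim.

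Finally, $\|e_{t+1}\|\le\|e_t\|/16+2\Gamma2^{-t}$ gives $\|e_t\|\le5\Gamma2^{-t}$ by induction. Since $\|P_0\|\le Cw_1$, the theorem follows. $\square$

### A.5 Proof of Theorem 6.3

Part i) is Corollary 5.3 i) with $\delta=0.01$.

For the upper bounds, divide $A$ and $b$ by $4\sqrt n$, which leaves $\rho$ unchanged. Let $A_0$ consist of the first $m$ columns of $A$.

**Lemma A.2.** *There is an absolute $\gamma\in(0,1]$ such that, with probability at least $0.99$, the rescaled matrices satisfy*
$$
\|A\|\le\frac34,\qquad \sigma_i(A)\ge\gamma\,\frac{r+i}n,\qquad \sigma_i(A_0)\ge\gamma\,\frac im\qquad(1\le i\le m).
$$

*Proof.* Before rescaling, Gaussian concentration gives $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}$. By interlacing, $\sigma_i(A)$ is at least the smallest singular value of the matrix obtained by deleting $i-1$ rows. For $i<m$, Lemma 3.2 iii) bounds this below by $(r+i)/(1000e\sqrt n)$, except with probability $1000^{-i}$. For $i=m$, use $\sigma_m\ge\sigma_{m-1}$. The same argument applies to $A_0$, and a union bound finishes the proof. $\square$

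We work on this event. Comparison with an integral shows that the singular values of either matrix satisfy
$$
\frac1m\sum_i\frac1{\sigma_i^2+\tau^2}\le\frac C\tau\qquad(\tau>0).\tag{13}
$$
Also, $\mathbb E_b[\|\Phi b\|^2/\|b\|^2]=\operatorname{tr}(\Phi^\top\Phi)/m$ for every matrix $\Phi$ that does not depend on $b$.

**Without learning.** With $t(D-1)$ steps, one can compute a point whose residual is $b-Ax=\varphi(AA^\top)^tb$. Its risk is $m^{-1}\sum_i\varphi(\sigma_i^2)^{2t}$. By (10) and (13) with $\tau=1/D$, we have $m^{-1}\sum_i\varphi(\sigma_i^2)\le C/D$.

Taking $t=1$ and $D=T+1$ gives risk at most $C/T$. If $r\ge1$, we may instead take $D=\lceil2n/(\gamma r)\rceil$. Then $\varphi(\sigma_i^2)\le1/4$ for all $i$, and the risk is at most $C4^{-t}/D$.

**With learning.** Suppose that $K\ge C_1$, and put $k:=\lfloor\sqrt{K/C_1}\rfloor$. Choose $D\asymp n/\sqrt K$ from Corollary 6.2, in dimension $m$ and with $\nu=1$. Set the last $r$ coordinates of $x$ to zero, and run $t\ge1$ cycles of (6) with
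$$
W=A_0^\top A_0+\tau^2I,\qquad h=A_0^\top b,\qquad \tau:=2^{-t/4}/D.
$$
Here $W\preceq I$ and $w_1\le2^{t/2}$. We obtain $\mathrm{KL}(\mathbb Q)\le K$ and $\|x^{(t)}-x^*\|^2\le C2^{-t}\|x^*\|^2$, where $x^*=W^{-1}h$.

With at most $D$ further steps, compute
$$
\hat x:=x^{(t)}-(I-\varphi(W))W^{-1}\nabla f(x^{(t)})=x^*+\varphi(W)(x^{(t)}-x^*).
$$
Since $\lambda\varphi(\lambda)^2\le D^{-2}$, the bound (13) yields
$$
\mathbb E_b\frac{\|A_0(\hat x-x^*)\|^2}{\|b\|^2}\le\frac{C2^{-t}}{D^2}\cdot\frac1m\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\tau^2)^2}\le\frac{C2^{-3t/4}}D
$$
and
$$
\mathbb E_b\frac{\|A_0x^*-b\|^2}{\|b\|^2}=\frac1m\sum_i\frac{\tau^4}{(\sigma_i^2+\tau^2)^2}\le C\tau=\frac{C2^{-t/4}}D.
$$
Hence the risk is at most $C2^{-t/4}/D$.

**Combining the bounds.** If $r=0$ and $K<C_1$, then $\omega T\le C$ and the bound $C/T$ suffices. Otherwise, one of the two constructions has $D\asymp1/\omega$ and reaches risk $Ce^{-ct}/D$ in at most $C_2Dt$ steps, where $C_2$ is absolute. For $T<C_2D$, use the bound $C/T$ again. For $T\ge C_2D$, take $t=\lfloor T/(C_2D)\rfloor$ and absorb the factor $T/D$ into the exponential. $\square$

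### A.6 Proof of Theorem 6.4

Let $k_*:=r+L+\sqrt K+\log(1/p)/L$.

**Lower bound.** If $T>n/32$, the claim follows from $k_*\ge L$. Otherwise, apply (5) with $\delta=1/2$ and $s=\lceil4k_*\rceil\le n/32$. With positive probability, (5) holds and an admissible posterior exists. For this posterior, (3) gives
$$
L-\frac{\log(1/p)}s\le\log(CT)+\frac{64T}n\Bigl(r+s+\frac Ks\Bigr).
$$
The left side is at least $3L/4$. On the right, $\log(CT)\le2\log n\le L/4$, and the bracket is at most $7k_*$. Hence $T\ge cnL/k_*$.

**Upper bound.** We work on the event of Lemma A.2 and distinguish which term of $k_*$ is largest.

If it is $L$, read $A$ in $n$ steps and solve (1) exactly.

If it is $\sqrt K$, apply Corollary 6.2 with $\nu=1$, $W=A_0^\top A_0$, $h=A_0^\top b$ and $k=\lfloor\sqrt{K/C_1}\rfloor$. Since $\lambda_1\ge c/n^2$, we have $\rho\le Cn^64^{-t}$ for every $b\ne0$ after $t$ cycles. Thus $CL$ cycles suffice, each with at most $Cn/\sqrt K$ steps.

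In the two remaining cases, put $j:=\lfloor\log(1/p)/L\rfloor$ and $\mu:=\gamma^2(r+j+1)^2/n^2$. Run the Chebyshev iteration for the interval $[\mu,1]$. Its residual polynomial is bounded in absolute value by $1$ on $[0,1]$, and by $2e^{-T\sqrt\mu}$ on $[\mu,1]$. After $CnL/(r+j+1)$ steps,
$$
\rho\le\frac\varepsilon2+\frac{\|\Pi b\|^2}{\|b\|^2},
$$
where $\Pi$ projects onto the left singular vectors of the $j$ smallest singular values.

For $j=0$ we are done. For $j\ge1$, express the unscaled Gaussian vector $b$ in the basis of left singular vectors. The last term is at most $\varepsilon/2$ if the first $j$ coordinates have modulus at most $\sqrt\varepsilon/2$ and the remaining coordinates have squared norm at least $j/2$. This event has probability at least $\frac12(\sqrt\varepsilon/3)^j\ge\varepsilon^j\ge p$. $\square$

### A.7 Proof of Theorem 6.6

Write $L=\log(1/\varepsilon)$. For the upper bound, use Corollary 6.2 with $\gamma=1$ and $k=\lfloor\sqrt{K/C_1}\rfloor$. Since $\lambda_1\ge n^{-2}$, the relative squared gradient norm after $t$ cycles is at most $Cn^84^{-t}$. Hence $CL$ cycles suffice, each with at most $C_\nu(n/\sqrt K)^{1/\nu}$ products.

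For the lower bound, take $\gamma$ from Lemma A.2 and set
$$
r:=\lceil\sqrt K\rceil,\qquad n':=\bigl\lfloor\gamma\sqrt K\,(n/\sqrt K)^{1/\nu}\bigr\rfloor\le n.
$$
For small $c_\nu$, we have $r+L+\sqrt K\le4\sqrt K\le n'/160$.

Let $A$ be a standard Gaussian $(n'-r)\times n'$ matrix divided by $4\sqrt{n'}$. Let $W$ be the $n\times n$ block-diagonal matrix with blocks $AA^\top$ and $I$. With probability at least $0.99$, we have $\|A\|\le1$ and
$$
\sigma_i(A)\ge\gamma\,\frac{r+i}{n'}\ge\Bigl(1+\frac i{\sqrt K}\Bigr)\Bigl(\frac{\sqrt K}n\Bigr)^{1/\nu}\ge\Bigl(\frac in\Bigr)^{1/\nu}
$$
for all $i\le n'-r$. In that case $W\in\mathcal W_\nu$.

Apply an algorithm for this class to $h=(b,0)$, and let $y$ be the first block of its output. Then $x=A^\top y$ satisfies $\|Ax-b\|^2\le\varepsilon\|b\|^2$. This is a $(T_\nu+1)$-step algorithm for (1) with convergence probability one. Theorem 6.4 in dimension $n'$ gives $T_\nu+1\ge cn'L/\sqrt K$, which proves the claim. $\square$
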